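\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\vpi}{\varphi}
\newcommand{\vp}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[Lower bounds on inverse Mills ratios]{Lower bounds on the growth of inverse Mills ratios in the right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinelis showed that the standard normal inverse Mills ratio $R$ satisfies $|R(z)|\le|z+\sqrt{2/\pi}|$ and $R(z)\sim z$ in the half-plane $\Re z\ge0$. We ask how well other distributions can do. Let $X$ have a real-analytic density, and let the inverse Mills ratios of $X$ and $-X$ be holomorphic on that half-plane. Unless the density is a polynomial multiple of a normal one, the two ratios cannot both be $o(|z|^2)$. For symmetric $X$ outside an explicit two-parameter family, their maximum over $|z|\le r$ grows at least as $r^5$, and the exponent $5$ is exact. If both ratios satisfy Pinelis's relations, then $X$ is standard normal. The main tool is a classification of the entire functions of finite order, not of exponential type, whose zeros and $1$-points are separated by a strip. An example shows that the strip cannot be replaced by a line.
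\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, summary, and discussion}\label{intro}

A real random variable $X$ with density $f_X$ and tail function $\Psi_X(x):=\mathsf P(X>x)$ has the inverse Mills ratio
\[
R_X:=\frac{f_X}{\Psi_X}.
\]
For standard normal $X$, these three functions are written $\vpi$, $\Psi$, and $R$. Let $H_\pm:=\{z\in\C\colon\pm\Re z\ge0\}$. By \cite[Theorem~1.1 and Corollary~1.5]{pin}, $R$ is holomorphic on $H_+$, where
\begin{equation}\label{eq:pin}
|R(z)|\le\big|z+\sqrt{2/\pi}\big|\qquad\text{and}\qquad R(z)\sim z\ \text{ as }z\to\infty.
\end{equation}
On the real axis, many distributions obey bounds of this kind. On the half-plane, as we shall see, very few come close.

Write $X\in\HH$ if $f_X$ is real-analytic on $\R$ and both $R_X$ and $R_{-X}$ extend holomorphically from $[0,\infty)$ to a neighborhood of $H_+$. For such $X$, let
\[
M_X(r):=\max\big\{|R_X(z)|,\,|R_{-X}(z)|\colon z\in H_+,\ |z|\le r\big\}.
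\]
Call $X$ a \emph{Gram--Charlier} variable if $f_X(x)$ is a polynomial multiple of $\vpi\big((x-\mu)/\sigma\big)$ for some $\mu\in\R$ and $\sigma>0$.

\begin{theorem}\label{th:main}
In parts (I)--(III), let $X\in\HH$.
\begin{enumerate}[(I)]
\item If $X$ is Gram--Charlier, then $R_{\pm X}(z)\sim z/\sigma^2$ as $H_+\ni z\to\infty$. Otherwise,
\[
\limsup_{r\to\infty}M_X(r)/r^2>0.
\]
\item If $X$ is symmetric about $0$, then
\[
\liminf_{r\to\infty}M_X(r)/r^5>0,
\]
unless, for some $\sigma>0$ and $\theta\in[0,1]$, the density of $X/\sigma$ is
\begin{equation}\label{eq:theta}
(1-\theta+\theta x^2)\,\vpi(x).
\end{equation}
\item Suppose that $M_X$ grows at most polynomially and that $R_{\pm X}$ extend holomorphically to $\Re z>-\delta$ for some $\delta>0$. Then $f_X=Qe^{-P}$ for polynomials $P$ and $Q$, where $\deg P=4m+2$ with an integer $m\ge0$. Also, $R_{\pm X}(z)\sim cz^{4m+1}$ as $H_+\ni z\to\infty$, with $c>0$. So the lower bound in (II) holds here too, without symmetry, unless $X$ is Gram--Charlier.
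\item The exponent $5$ in (II) and (III) is exact. Indeed, for each $d=4m+2$,
\begin{equation}\label{eq:fd}
f_d(x):=\frac1{2\pi}\int_\R\frac{x^d+t^d}{x^2+t^2}\,e^{-(x^d+t^d)/d}\dd t
\end{equation}
is the density of a symmetric $X\in\HH$ that satisfies the conditions of (III), with $R_X(z)\sim z^{4m+1}$. All the densities \eqref{eq:theta} also belong to members of $\HH$.
\end{enumerate}
\end{theorem}

Thus no member of $\HH$ improves on the linear growth in \eqref{eq:pin}. No member improves on the constant either.

\begin{corollary}\label{cor}
Let $X\in\HH$ and $a\in[0,\sqrt2\,)$. Suppose that $R_X(x)\sim x$ as $x\to+\infty$ and that $|R_{\pm X}(z)|\le|z+a|$ on $H_+$. Then $X$ is normal with variance $1$, and $a\ge\sqrt{2/\pi}$. If $a=\sqrt{2/\pi}$, then $X$ is standard normal.
\end{corollary}

The source of this rigidity is that, for $X\in\HH$, the function $\Psi_X$ is entire, omits $0$ on $H_+$, and omits $1$ on $H_-$. To state the relevant result, call a function $g$ on $\R$ \emph{Poisson integrable} if $\int_\R|g(t)|(1+t^2)^{-1}\dd t<\infty$. An entire function $F$ is of \emph{Cartwright class} if it is of exponential type and $\log^+|F(it)|$ is Poisson integrable. Call a polynomial $P$ \emph{admissible} if there are $\vp,c,C>0$ such that
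\begin{equation}\label{eq:adm}
\Re P(x+it)\le C-ct^2\qquad\text{for }|x|\le\vp,\ t\in\R.
\end{equation}

\begin{theorem}\label{th:strip}
Let $F$ be an entire function of finite order. Suppose that, for some $\delta>0$, all but finitely many zeros of $F$ satisfy $\Re z\le-\delta$, and all but finitely many zeros of $F-1$ satisfy $\Re z\ge\delta$. Then either $F$ is of Cartwright class or
\begin{equation}\label{eq:F}
F(z)=e^{-P(z)}\Big(q(z)+\frac1{2\pi}\int_\R\frac{e^{P(it)}}{z-it}\dd t\Big)\qquad\text{for }\Re z>0,
\end{equation}
with an admissible polynomial $P$ and a polynomial $q$. In the latter case $F'e^P$ is a polynomial. Conversely, every function \eqref{eq:F} extends to an entire function that satisfies the hypotheses for some $\delta>0$.
\end{theorem}

The closest earlier result is due to Bergweiler and Eremenko \cite[Theorem~1.3]{BE}. They consider transcendental entire $F$ of finite order whose zeros and $1$-points lie, with finitely many exceptions, in two respective closed sectors of opening at most $\pi$ that meet only at $0$. They show that $F'=Qe^{-P}$ for polynomials $P$ and $Q$. After a rigid motion of the plane, their hypothesis implies that of Theorem~\ref{th:strip}, in which no angular gap is left.

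For a strip, an exceptional class cannot be avoided. The function $e^z(2e^z+1)/10$ satisfies the hypotheses with $\delta=\log2$ and has infinitely many critical points. For zeros and $1$-points on rays and lines, including the results of Baker and Kobayashi on parallel lines, see \cite{BEH}. For Mills ratios of a real argument, see \cite{baricz,GU}.

The following examples show that symmetry is needed to reduce the exceptions to \eqref{eq:theta}, and that the strip in Theorem~\ref{th:strip} cannot be shrunk to a line.

\begin{proposition}\label{prop}\
\begin{enumerate}[(i)]
\item The class $\HH$ contains Gram--Charlier variables whose polynomial factor has any prescribed even degree.
\item There is $X\in\HH$ such that $\Psi_X$ is entire of order $2$ and $\Psi_X'$ has infinitely many zeros. All zeros of $\Psi_X$ satisfy $\Re z<0$, and all its $1$-points satisfy $\Re z>0$.
\end{enumerate}
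\end{proposition}

\begin{remark}
Both requirements in the definition of $\HH$ matter. The Laplace density is not analytic at $0$, and it gives $R_{\pm X}=1$ on $[0,\infty)$. The analytic tail function $\exp\{-x-1-\sqrt{(x+1)^2+1}\}$ gives an $R_X$ that is holomorphic and bounded on $H_+$, so a condition on one tail is not enough. We do not know the best exponent in part~(I) of Theorem~\ref{th:main}; by part~(IV), it lies in $[2,5]$.
\end{remark}

Section~\ref{proofs} contains the proofs. They rest on the observation that $F'/F$ and $F'/(F-1)$ are controlled in opposite half-planes, share their zeros with $F'$, and nearly coincide wherever $F$ is large. Once $F$ is known to be large on the imaginary axis, the two can be glued together by a Cauchy integral.

\section{Proofs}\label{proofs}

Throughout, $z=x+iy$ and $r=|z|$, and $c,C$ denote positive constants that may vary. For a nonconstant entire function $F$, put
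\[
R_+:=-\frac{F'}F,\qquad R_-:=-\frac{F'}{F-1}.
\]
Besides the Phragm\'en--Lindel\"of principle, we use the following classical facts; see \cite{levin,RR,titch}.

\begin{enumerate}[(A)]
\item Let $\rho\not\equiv0$ be meromorphic on $\C$ and polynomially bounded for large $z$ in the half-plane $x\ge x_0$, where $x_0\le0$. Then $\log|\rho|$ is Poisson integrable on each vertical line in the half-plane. The zeros $z_j$ of $\rho$ there satisfy $\sum(\Re z_j-x_0)/(1+|z_j|^2)<\infty$. Moreover,
\[
\int_{-\pi/2}^{\pi/2}\big|\log|\rho(re^{i\phi})|\big|\cos\phi\dd\phi=O(r).
\]
(Multiply $\rho$ by a rational function to get $|\rho|\le1$, and apply Carleman's formula.)

\item Let
\begin{equation}\label{eq:E}
E(z)=b_0z^ne^{bz}\prod_j(1-z/z_j)e^{z/z_j},\qquad b_0\ne0,\quad\sum_j|z_j|^{-2}<\infty.
\end{equation}
Then $\log^+|E(z)|=o(r^2)$. By Jensen's formula, the mean of $\big|\log|E|\big|$ over $|z|=r$ is $o(r^2)$ as well. If the exponent of convergence of $(z_j)$ is at most $1$ and $K>1$, then $\log|E(z)|\ge-r^{3/2}$ for large $z$ outside the discs $|z-z_j|\le|z_j|^{-K}$ \cite[\S8.71]{titch}.

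\item If $G\not\equiv0$ is entire of finite order, with zeros $a_j$, and $\eta>0$, then Hadamard's factorization gives, for some $N$,
\[
\frac{G'(z)}{G(z)}=\sum_{|a_j-z|<\eta}\frac1{z-a_j}+O(r^N)\qquad\text{as }z\to\infty.
\]

\item (Krein.) An entire function $F\not\equiv0$ is of Cartwright class if and only if it is of bounded type, that is, a quotient of bounded holomorphic functions, in each of the half-planes $\pm x>0$. Its exponential type is then $\max_\pm\limsup_{x\to+\infty}x^{-1}\log|F(\pm x)|$.

\item Let $g_\pm$ be holomorphic and polynomially bounded on $H_\pm$, and let $J(t):=g_+(it)-g_-(it)$ be $O(t^{-2})$. Then there is one polynomial $q$ such that
\[
g_\pm(z)=q(z)+\frac1{2\pi}\int_\R\frac{J(t)}{z-it}\dd t\qquad\text{for }\pm x>0.
\]
(The function $q$ so defined is entire by the Plemelj formula. The integral is $O(1+\log^+(1/|x|))$, so averaging over unit discs shows that $q$ is polynomially bounded.)
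\end{enumerate}

We begin with the converse part of Theorem~\ref{th:strip}, in a more precise form.

\begin{lemma}\label{lem:asymp}
Let $P$ satisfy \eqref{eq:adm}. Then \eqref{eq:F} extends to an entire function $F$ of finite order, and $F'e^P$ is a polynomial. Put $h_+:=Fe^P$ and $h_-:=(F-1)e^P$. There are $\kappa\ne0$, $\kappa_1$, and an integer $k$ such that, as $z\to\infty$,
\begin{alignat}{2}
h_\pm(z)&=\kappa z^k\big(1+\kappa_1/z+O(r^{-2})\big)&\qquad&\text{for }\pm x\ge-\vp/2,\label{eq:h}\\
R_\pm(z)&=P'(z)-k/z+O(r^{-2})&&\text{on }H_\pm.\label{eq:R}
\end{alignat}
Here $k=\deg q$ if $q\ne0$, and $k<0$ otherwise.
\end{lemma}

\begin{proof}
For $\pm x>-\vp$, define $h_\pm(z)$ as $q(z)+\frac1{2\pi i}\int e^{P(\zeta)}(z-\zeta)^{-1}\dd\zeta$, the integral being taken upward along $\Re\zeta=\mp\vp$. By Cauchy's theorem, $e^{-P}h_+$ agrees with \eqref{eq:F}, and $h_+-h_-=e^P$ for $|x|<\vp$. So $F=e^{-P}h_+=1+e^{-P}h_-$ is entire and of finite order. Expanding $(z-\zeta)^{-1}$ gives, for every $n$ and for $\pm x\ge-\vp/2$,
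\[
h_\pm(z)=q(z)+\sum_{j=0}^{n-1}\frac{m_j}{z^{j+1}}+O(r^{-n}),\qquad m_j:=\frac1{2\pi}\int_\R(it)^je^{P(it)}\dd t.
\]
The Fourier transform of $e^{P(it)}$ is entire and not identically zero, so some $m_j$ is nonzero. This proves \eqref{eq:h}. Cauchy's estimate on discs of radius $\vp/2$ yields \eqref{eq:R}, since $R_\pm=P'-h_\pm'/h_\pm$. Finally, $F'e^P=-R_\pm h_\pm$ is a polynomial of degree $k+\deg P-1$ by Liouville's theorem.
\end{proof}

Consider the case $e^{-P}=\vpi(w)$ with $w=(z-\mu)/\sigma$, where any $\vp$ is allowed. If $q=0$, then $F'e^P$ is constant, $F(+\infty)=0$, and $F(-\infty)=1$, so that $F=\Psi(w)$. Hence \eqref{eq:F} becomes
\begin{equation}\label{eq:GC}
F(z)=\Psi(w)+q(z)\vpi(w).
\end{equation}
Repeated integration by parts shows that every Gram--Charlier tail function has this form.

\begin{lemma}\label{lem:cart}
Let $E$ be as in \eqref{eq:E}, with $\sum|\Re(1/z_j)|<\infty$. If $\log^-|E(it)|$ is Poisson integrable, then $E$ is of Cartwright class.
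\end{lemma}

\begin{proof}
By (D) and symmetry, it is enough to show that $E$ is of bounded type for $x>0$. We reflect the zeros, a device familiar from the theory of the P\'olya class \cite{dB}. Put $w_j:=-|\Re z_j|+i\Im z_j$ and
\[
\tilde E(z):=b_0z^ne^{iz\Im b}\prod_j(1-z/w_j)e^{iz\Im(1/w_j)}.
\]
The product converges. Comparing factor by factor, we see that $|\tilde E(iy)|=|E(iy)|$, that $|E|\le e^{Cx}|\tilde E|$ on $H_+$, and that $|\tilde E(x+iy)|$ is nondecreasing in $x\ge0$. So $v:=\log^+|1/\tilde E|$ is subharmonic for $x>0$, and $v(x+iy)\le v(iy)$. Averaging over the disc with center $z$ and radius $x$ gives
\[
v(z)\le\frac2{\pi x}\int_{|t-y|<x}v(it)\dd t\le\frac4\pi\int_\R\frac{x\,v(it)}{x^2+(y-t)^2}\dd t.
\]
Thus $v$ has a harmonic majorant. Therefore $1/\tilde E$ is of bounded type, and so are $\tilde E$ and $E$.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $F$ be nonconstant, entire, and of finite order, and let $\eta\ge0$. Suppose that $R_\pm$ is polynomially bounded for large $z$ with $\pm x\ge-\eta$. Let $z_j$ be the nonzero zeros of $F'$.
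\begin{enumerate}[(i)]
\item We have $\sum(|\Re z_j|+\eta)|z_j|^{-2}<\infty$, and $\log^-|F'(x+it)|$ is Poisson integrable in $t$ whenever $|x|\le\eta$.
\item Suppose also that $\sum|z_j|^{-2}<\infty$ and that $F$ is not of Cartwright class. Then $F'=Ee^{-P}$, where $E$ is as in \eqref{eq:E} and $P$ is a nonzero polynomial divisible by $z^2$. If $az^d$ is the leading term of $P$, then, as $s\to+\infty$,
\begin{equation}\label{eq:scale}
s^{-d}\log|F(sz)|\to-\Re(az^d),\qquad s^{-d}\log|F(sz)-1|\to-\Re(az^d),
\end{equation}
locally uniformly for $x>0$ and for $x<0$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} All but finitely many zeros of $F'$ in $H_\pm$ are zeros of $R_\pm$ of the same multiplicity. Also $|F'|\ge\frac12\min(|R_+|,|R_-|)$, because $\max(|F|,|F-1|)\ge\frac12$. Now apply (A).

\textbf{(ii)} Hadamard's theorem gives the factorization, possibly with $P=0$. If $P=0$, then $F'$ is of Cartwright class by (i) and Lemma~\ref{lem:cart}. By (D), so is $F=-F'/R_+=1-F'/R_-$, which was excluded. Next, $\log|F|=-\Re P+\log|E|-\log|R_+|$. By (A) and (B), the first limit in \eqref{eq:scale} holds in $L^1_{\rm loc}$. It is locally uniform because, on any compact part of $x>0$, the functions are harmonic for large $s$. The second limit is obtained in the same way.
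\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strip}]
The converse follows from \eqref{eq:h}. For the direct statement, suppose that $F$ is not of Cartwright class. By (C), Lemma~\ref{lem:basic} applies with $\eta=\delta/2$. Since $\eta>0$, we have $\sum|z_j|^{-2}<\infty$, and so $F'=Ee^{-P}$ as in part~(ii).

\emph{Step 1: $P$ is admissible.} For $|x|\le\eta$,
\begin{equation}\label{eq:ReP}
\Re P(x+it)\le\log^+|E(x+it)|+\log^-|F'(x+it)|.
\end{equation}
The first term on the right is $o(t^2)$ and the second is Poisson integrable. So, whenever the polynomial $t\mapsto\Re P(x+it)$ has degree at least $2$, its degree is even and its leading coefficient is negative. Uniformly in $|x|\le\eta$,
\[
\Re P(x+it)=\alpha t^d+(\beta x+\gamma)t^{d-1}+O(|t|^{d-2}),
\]
where $\alpha=\Re(ai^d)$ and $\beta=d\,\Re(ai^{d-1})$ are not both zero.

If $\alpha\ne0$, then \eqref{eq:adm} follows at once. If $\alpha=0$ and $d\ge3$, then $d$ is odd and $\beta x+\gamma\le0$ on $[-\eta,\eta]$. Hence $\gamma<0$, and \eqref{eq:adm} follows again.

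Finally, let $\alpha=0$ and $d=2$, so that $\Re P(x+it)=\beta xt$. Then $|E|=|F'|$ on the imaginary axis, and $E$ is of Cartwright class by Lemma~\ref{lem:cart}. In particular, $E$ is of bounded type for $x>0$, so the right side of \eqref{eq:ReP} is Poisson integrable for $x=\eta$. But $(\beta\eta t)^+$ is not, and so this case does not occur.

\emph{Step 2: $F'$ has $O(s\log s)$ zeros in $|z|\le s$.} The gradients of the harmonic functions in \eqref{eq:scale} converge too. Hence $|R_\pm(\pm s)|\ge1$ for large $s$. Choose a nonzero polynomial $Z$ and an integer $K$ such that $\rho:=R_+Z/(z+\eta+1)^K$ satisfies $|\rho|\le1$ for $x\ge-\eta$. Then $-\log|\rho(s)|\le C\log s$. If $s\ge2\eta$, the Blaschke factor of each zero $z_j\in H_+$ of $\rho$ with $|z_j|\le s$ contributes to $-\log|\rho(s)|$ the amount
\[
\log\Big|\frac{s+2\eta+\overline{z_j}}{s-z_j}\Big|\ge\frac{2(s+\eta)(\Re z_j+\eta)}{|s+2\eta+\overline{z_j}|^2}\ge\frac{2\eta}{9s}.
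\]
So there are $O(s\log s)$ such zeros. The zeros in $H_-$ are counted in the same way, using $R_-$.

\emph{Step 3: $|F(it)|\ge e^{ct^2}$ for large $|t|$.} Take $N\ge1$ such that $|R_+(it)|\le|t|^N$ for large $|t|$. By Step~2 and (B), $\log|E(z)|\ge-r^{3/2}$ for large $z$ outside the discs $|z-z_j|\le|z_j|^{-N-2}$. The radii of the discs that meet the segment $i[t-1,t+1]$ add up to $O(|t|^{-N-1}\log|t|)$. So some point $is$ with $|s-t|\le|t|^{-N}$ lies outside all the discs. By Step~1,
\[
\log|F(is)|=\log|F'(is)|-\log|R_+(is)|\ge ct^2.
\]
The bound on $R_+$ shows that $\log|F(it)|-\log|F(is)|=O(1)$, and the claim follows.

\emph{Step 4: gluing.} Let $Z_+$ and $Z_-$ be the monic polynomials whose zeros are those of $F$ in $H_+$ and those of $F-1$ in $H_-$, respectively. The functions
\[
F_+:=F\,\frac{(z+1)^{\deg Z_+}}{Z_+},\qquad F_-:=(F-1)\,\frac{(z-1)^{\deg Z_-}}{Z_-}
\]
are holomorphic and zero-free on $H_+$ and $H_-$. The rational factors have logarithmic derivatives $O(r^{-2})$. By Step~3, $R_+-R_-=R_+/(1-F)$ decays rapidly along the imaginary axis. So (E) applies to $g_\pm:=F_\pm'/F_\pm$. Write the resulting polynomial as $-P_1'$ and integrate:
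\[
\log F_\pm(z)+P_1(z)=\text{const}+\frac1{2\pi}\int_\R J(t)\log\big(\pm(z-it)\big)\dd t=O\big(\log(2+r)\big).
\]
Hence the entire functions $h_+:=Fe^{P_1}$ and $h_-:=(F-1)e^{P_1}$ are polynomially bounded on $H_+$ and $H_-$, respectively. Therefore $Ee^{P_1-P}=F'e^{P_1}=-R_\pm h_\pm$ is a polynomial. By (B), $\deg(P_1-P)\le1$, so $P_1$ is admissible. Since $h_+-h_-=e^{P_1}$, a second application of (E) gives \eqref{eq:F} with $P_1$ in place of $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $X\in\HH$. The functions
\[
\Psi_X(0)\exp\Big\{-\int_0^zR_X\Big\}\qquad\text{and}\qquad1-\big(1-\Psi_X(0)\big)\exp\Big\{-\int_0^{-z}R_{-X}\Big\}
\]
extend $\Psi_X$ to neighborhoods of $H_+$ and $H_-$. They agree near $0$, where $\Psi_X$ is analytic, and hence along the imaginary axis. So $F:=\Psi_X$ is entire, $F\ne0$ on $H_+$, and $F\ne1$ on $H_-$. Conversely, these three properties imply $X\in\HH$. We have $R_X(z)=R_+(z)$ and $R_{-X}(z)=-R_-(-z)$. If $M_X$ grows at most polynomially, then $F$ has finite order.

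The function $F$ is not of Cartwright class. Otherwise, being bounded on $\R$, it would have exponential type zero by (D), and would then be constant.

Suppose now that $F$ satisfies the hypotheses of Theorem~\ref{th:strip}. Then \eqref{eq:F} holds and $f_X=Qe^{-P}$. The polynomial $P'$ is real, being the polynomial part of $-f_X'/f_X$. Let $az^d$ be the leading term of $P$. Integrability of $f_X$ forces $d$ to be even and $a>0$. Admissibility then forces $i^d=-1$. By \eqref{eq:R},
\begin{equation}\label{eq:quant}
d=4m+2\qquad\text{and}\qquad R_{\pm X}(z)\sim adz^{4m+1}\ \text{ on }H_+.
\end{equation}

\textbf{(I)} The first assertion follows from \eqref{eq:GC} and \eqref{eq:R}. For the second, suppose that $M_X(r)=o(r^2)$. We show that $F$ has only finitely many zeros and $1$-points in a double sector around the imaginary axis. Then Theorem~\ref{th:strip} applies, and \eqref{eq:quant} gives $d=2$, so that $X$ is Gram--Charlier.

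\emph{Step 1: comparison of the two tails.} The functions
\[
u_+(z):=\log|F(z)|,\qquad u_-(z):=\log|1-F(-z)|
\]
are harmonic on $H_+$, even in $y$, and $o(r^3)$. On the imaginary axis, $u_+-u_-=\log|R_-/R_+|$ is continuous, and it is Poisson integrable by (A). Let $V$ be the Poisson integral of $\log2+|u_+-u_-|$; then $0\le V\le C(1+r^2)/x$. On the axis $\max(u_+,u_-)\ge-\log2$, so that
\begin{equation}\label{eq:V}
u_\pm(it)+V(it)\ge0\qquad\text{for }t\in\R.
\end{equation}
Let $D$ be $u_+-u_-$ minus its Poisson integral. By reflection, $D=\sum_{n\ge1}a_nr^n\sin n\phi$, where $\phi:=\pi/2-\arg z$. Here
\[
|a_n|r^n\le\frac{2n}\pi\int_0^\pi|D|\sin\phi\dd\phi=o(r^3).
\]
So $D=a_1x+2a_2xy$, and $a_2=0$ because $D$ is even in $y$. Thus $u_+-u_-=O(r)$ on each ray from $0$ interior to $H_+$.

\emph{Step 2: $u_\pm(re^{i\pi/3})\ge cr^2$ for large $r$.} We use Lemma~\ref{lem:basic} with $\eta=0$. Suppose first that $\sum|z_j|^{-2}<\infty$. Then \eqref{eq:scale} holds, with $d=2$ because $u_+=o(r^3)$, and with $a$ real because $u_+$ is even in $y$. Moreover, $a>0$, since $\log|F'(it)|\le at^2+o(t^2)$ and $\log^-|F'(it)|$ is Poisson integrable. So $u_\pm(re^{i\pi/3})\sim ar^2/2$.

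Suppose next that $\sum|z_j|^{-2}=\infty$. Let a prime restrict a sum or product to those $z_j$ within the angle $\pi/100$ of the imaginary axis. The other $z_j$ satisfy $\sum|z_j|^{-1}<\infty$ by Lemma~\ref{lem:basic}(i), so $\sum'|z_j|^{-2}=\infty$. As a function of $z^2$, the product $F'(z)F'(-z)$ has order at most $3/2$. Hence
\[
F'(z)F'(-z)=E(z)e^{b_1z^2}\,{\prod}'(1+\zeta_j)e^{-\zeta_j},\qquad\zeta_j:=-z^2/z_j^2,
\]
with some $E$ of the form \eqref{eq:E}. If $|\arg z-\pi/3|\le\pi/100$, then $\psi:=\arg\zeta_j$ is within $\pi/25$ of $2\pi/3$. So $\cos\psi\le-c$ and $\cos2\psi\le-c$, and
\[
\log\big|(1+\zeta_j)e^{-\zeta_j}\big|=-\int_0^{|\zeta_j|}\frac{s(\cos2\psi+s\cos\psi)}{|1+se^{i\psi}|^2}\dd s\ge c\int_0^{|\zeta_j|}\frac{s}{1+s}\dd s.
\]
This is nonnegative, and at least $c|\zeta_j|$ if $|\zeta_j|\ge1$. Also, $u_++u_-\ge\log|F'(z)F'(-z)|-C\log r$ for large $r$. Average over the disc with center $re^{i\pi/3}$ and radius $r/100$, using (B):
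\[
(u_++u_-)(re^{i\pi/3})\ge cr^2\sideset{}{'}\sum_{|z_j|\le r/2}|z_j|^{-2}-Cr^2.
\]
The sum tends to infinity, so the claim follows from Step~1.

\emph{Step 3: $F$ is large near the axis.} By \eqref{eq:V} and Step~2, for suitable $c$ and $C$ the harmonic functions $u_\pm+V-cxy+C$ are nonnegative on the sides of the sector $\pi/3<\arg z<\pi/2$. Inside, they are bounded below by $-O(r^3)$, so they are nonnegative by the Phragm\'en--Lindel\"of principle. Hence, for each $\psi\in[\pi/3,\pi/2)$ there is $c_\psi>0$ such that
\begin{equation}\label{eq:rays}
u_\pm(re^{i\psi})\ge c_\psi r^2\qquad\text{for large }r.
\end{equation}

\emph{Step 4: zeros and $1$-points near the axis.} The function
\[
B(z):=\Big(1-\frac1{F(z)}\Big)\Big(1-\frac1{1-F(-z)}\Big)
\]
is holomorphic on $H_+$, with $|B(it)|=1$ and $\log^+|B|=o(r^3)$. A zero $z_0$ of $B$ is a zero of $G(z)=F(z)-1$ or of $G(z)=F(-z)$. In either case, all zeros of $G$ have positive real part, and $G'/G=o(r^2)$ on the imaginary axis. Take real parts in (C), with $\eta=1$ and $z=i\Im z_0$. All terms of the sum have the same sign, so there is $N$, depending only on $F$, such that
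\begin{equation}\label{eq:far}
\Re z_0\ge|z_0|^{-N}\qquad\text{for all large zeros $z_0$ of $B$}.
\end{equation}

Choose $\lambda>\max(6,2N+2)$ and put $\vp:=\pi/(2\lambda)$. The function $\omega:=(-ie^{i\vp}z)^\lambda$ maps the sector $\Sigma:=\{\pi/2-2\vp<\arg z<\pi/2\}$ onto $\Re\omega>0$. By \eqref{eq:rays}, $\log|B|=O(e^{-cr^2})$ as $r\to\infty$ on the bisector of $\Sigma$ and on the side $\arg z=\pi/2-2\vp$. So, for large $C$, the superharmonic function
\[
W:=C\,\Re(1+\omega)^{-1/2}-\log|B|
\]
is nonnegative on $\partial\Sigma$. By the Phragm\'en--Lindel\"of principle, $W\ge0$ in $\Sigma$. On the bisector, $W=O(r^{-\lambda/2})$.

Let $z_0=re^{i(\pi/2-\phi)}$, with $0<\phi\le\vp$, be a zero of $B$. Then $W$ majorizes the Green function of $\Sigma$ with pole $z_0$. At the point of modulus $r$ on the bisector, that function equals
\[
\frac12\log\frac{1+\sin\lambda\phi}{1-\sin\lambda\phi}\ge\sin\lambda\phi\ge\frac{\Re z_0}r.
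\]
So $\Re z_0=O(r^{1-\lambda/2})$, which contradicts \eqref{eq:far} for large $r$. Thus $B$ has only finitely many such zeros. Since $F(\overline z)=\overline{F(z)}$, only finitely many zeros and $1$-points of $F$ lie within the angle $\vp$ of the imaginary axis, as required.

\textbf{(II)} Symmetry gives $F(z)+F(-z)=1$, whence $\Re F(it)=\frac12$. Let $L:=\log F$ on $H_+$, with $L(0)$ real. Then $\Im L(it)$ is odd in $t$ and lies in $(-\pi/2,\pi/2)$. Let $\ell$ be a holomorphic function on $x>0$ whose imaginary part is the Poisson integral of $\Im L(it)$. By reflection, $P:=\ell-L$ is entire. It is real on both axes, and therefore even. On $H_+$ we have $|\Im P|\le\pi/2+rM_X(r)$.

Suppose that $\liminf M_X(r)/r^5=0$. Then $\max_{|z|=r}|\Im P|=o(r^6)$ along a sequence of radii, so $P$ is a polynomial of degree $0$, $2$, or $4$. The entire function $h:=Fe^P$ equals $e^\ell$ for $x>0$, so it has positive real part there. Also $\Re h(it)=\frac12e^{P(it)}$. By Herglotz's theorem, $e^{P(it)}$ is Poisson integrable and
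\[
h(z)=\kappa z+\frac1{2\pi}\int_\R\frac{z\,e^{P(it)}}{z^2+t^2}\dd t\qquad\text{for }x>0,\text{ with }\kappa\ge0.
\]
If $P$ were constant, $F$ would be affine, which is impossible. So Poisson integrability gives $P(it)\to-\infty$ as $t\to\pm\infty$. On the other hand, $h(x)\ge c/x$ for large $x$ and $F(x)\to0$, so $P(x)\to+\infty$ as $x\to+\infty$. This rules out degree $4$.

Thus $e^{-P}$ is a positive multiple of $\vpi(w)$, where $w=z/\sigma$. By \eqref{eq:GC}, $F=\Psi(w)+\theta w\vpi(w)$ with $\theta\ge0$. Differentiation gives \eqref{eq:theta}, and $f_X(0)\ge0$ gives $\theta\le1$.

\textbf{(III)} Zeros of $F$ are poles of $R_+$, and zeros of $F-1$ are poles of $R_-$. So $F$ satisfies the hypotheses of Theorem~\ref{th:strip}, and \eqref{eq:quant} applies.

\textbf{(IV)} Define $F$ by \eqref{eq:F} with $P=z^d/d$ and $q=0$. This $P$ is admissible, and $P(it)=-t^d/d$. In the notation of Lemma~\ref{lem:asymp}, $\Re h_+$ is the Poisson integral of $\frac12e^{-t^d/d}$, so $F\ne0$ on $H_+$. By \eqref{eq:h}, $F\ne0$ in a slightly larger half-plane. Since $h_-(z)=-h_+(-z)$, we have $F(z)+F(-z)=1$. For $x>0$, integration by parts gives
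\[
-F'(x)=\frac{e^{-P(x)}}{2\pi}\int_\R\frac{P'(x)-P'(it)}{x-it}\,e^{P(it)}\dd t.
\]
The fraction in the integrand has real part $(x^d+t^d)/(x^2+t^2)$, and its imaginary part is odd in $t$. So $-F'=f_d>0$. As $F(+\infty)=0$, the function $F$ is the tail function of a symmetric $X\in\HH$. By \eqref{eq:R}, $R_X(z)\sim z^{d-1}$.

Finally, the tail function of \eqref{eq:theta} is $\vpi\cdot(\Psi/\vpi+\theta z)$. By the case $d=2$, the second factor has positive real part on $H_+$. Together with symmetry, this gives membership in $\HH$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{th:main}(I), $\Psi_X$ has the form \eqref{eq:GC} with $\sigma=1$. Suppose that $q\ne0$, and let $k:=\deg q$. The polynomial $f_X/\vpi(w)=1+wq-q'$ is nonnegative and has degree $k+1$, so $k\ge1$. By \eqref{eq:R},
\[
|R_X(iy)|^2=y^2+\mu^2+2k+o(1)\qquad\text{as }y\to\infty,
\]
which contradicts $a^2<2$. So $q=0$, and $X$ is normal with mean $\mu$ and variance $1$. Taking $z=0$ gives $a\ge R(|\mu|)$. It remains to recall that $R$ is strictly increasing on $\R$ and $R(0)=\sqrt{2/\pi}$.
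\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\textbf{(i)} By Theorem~\ref{th:main}(IV) with $d=2$, there is $\mu>0$ such that $\Psi\ne0$ for $x\ge-\mu$. Put $\vpi_\mu(z):=\vpi(z+\mu)$. For a real polynomial $q$, call $F=\Psi(z+\mu)+q\vpi_\mu$ \emph{good} if $F\ne0$ on $H_+$, $F\ne1$ on $H_-$, and the polynomial $p:=-F'/\vpi_\mu$ is strictly positive on $\R$. A good function is the tail function of a member of $\HH$. The function $\Psi(z+\mu)=1-\Psi(-z-\mu)$ is good, with $p=1$.

Given a good $F$ with $\deg p=k+1$, we construct a good $\tilde F$ with $\deg\tilde p=k+3$. The idea is to create a zero and a $1$-point very close to a distant point $iY$, and to choose $Y$ so that each falls on its proper side of the axis.

Let $\kappa>0$ be the leading coefficient of $p$. By \eqref{eq:h} with $\vp=4$, the functions
\[
g^0_+:=\frac F{\kappa z^k\vpi_\mu},\qquad g^0_-:=\frac{F-1}{\kappa z^k\vpi_\mu}
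\]
satisfy $g^0_\pm=1+O(1/r)$ and $(g^0_\pm)'=O(r^{-2})$ for $\pm x\ge-1$. Let $Y\to+\infty$ through the solutions of $e^{i\mu Y}=i^{k+1}$. Put
\[
\Delta(z):=\frac{\alpha z^2}{Y^2}+\frac{\beta z}Y,\qquad\tilde F:=F+\kappa z^k\Delta\,\vpi_\mu,\qquad g_\pm:=g^0_\pm+\Delta,
\]
where the real numbers $\alpha$ and $\beta$ are determined by $\tilde F(iY)=\frac12$. For $z\ne0$, the zeros of $g_+$ and $g_-$ are those of $\tilde F$ and $\tilde F-1$, respectively. Since $\vpi_\mu(iY)$ is a positive multiple of $e^{-i\mu Y}$,
\[
g_\pm(iY)=\pm\frac1{2\kappa(iY)^k\vpi_\mu(iY)}=\pm i\tau,\qquad\text{where }0<\tau=O(Ye^{-Y^2/2}).
\]
In particular, $\alpha=1+O(1/Y)$ and $\beta=O(1/Y)$.

On the convex set $\{|z-iY|\le Y/2,\ \pm x\ge-1\}$ we have $g_\pm'=2z/Y^2+O(Y^{-2})$. So $\Im g_\pm'>0$, and $g_\pm$ is injective there. For $|z-iY|\le\tau Y$,
\[
g_\pm(z)=\frac{2i}Y\Big(z-iY\pm\frac{\tau Y}2\Big)+o(\tau).
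\]
By Rouch\'e's theorem, $g_\pm$ vanishes within $\tau Y/4$ of $iY\mp\tau Y/2$, and so at a point outside $H_\pm$. By injectivity, $g_\pm\ne0$ on $H_\pm\cap\{|z-iY|\le Y/2\}$. By conjugation, the same holds near $-iY$.

On the rest of $H_\pm$ we have $|1+z^2/Y^2|\ge c(1+r^2/Y^2)$ with an absolute constant $c$, whereas
\[
g_\pm(z)-(1+z^2/Y^2)=O(1/r)+O(1/Y)\,(1+r^2/Y^2).
\]
So $g_\pm\ne0$ there for large $Y$ and $r\ge r_0$, with $r_0$ independent of $Y$. For $r\le r_0$, $\tilde F\to F$ uniformly. Hence, for large $Y$, $\tilde F\ne0$ on $H_+$ and $\tilde F\ne1$ on $H_-$.

Finally, $Y^2(\tilde p-p)$ is a real polynomial of the even degree $k+3$, with bounded coefficients and with leading coefficient $\kappa\alpha\to\kappa$. So $\tilde p\ge p-O(Y^{-2})>0$ on $\R$, and $\tilde F$ is good. Part~(i) follows by induction.

\textbf{(ii)} Iterate the construction to get good functions $F_0,F_1,\dots$, starting from $F_0=\Psi(z+\mu)$. The step from $F_n$ to $F_{n+1}$ adds to $q$ the terms $q_{2n}z^{2n}+q_{2n+1}z^{2n+1}$, where $q_{2n+1}\ne0$ and both coefficients are $O(Y^{-2})$. Take $Y$ so large that $|q_j|\le(j!)^{-2}$ for these two indices and that, for $|z|\le n$,
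\[
|F_{n+1}-F_n|\le2^{-n-1}|F_n|\ \text{ on }H_+,\qquad|F_{n+1}-F_n|\le2^{-n-1}|F_n-1|\ \text{ on }H_-.
\]
Then $F_n\to F:=\Psi(z+\mu)+q_\infty\vpi_\mu$ locally uniformly, where $q_\infty:=\sum q_jz^j$ is transcendental and of order at most $1/2$. The displayed inequalities give $F\ne0$ on $H_+$ and $F\ne1$ on $H_-$. On $\R$, the function $F$ decreases from $1$ to $0$. So $F=\Psi_X$ for some $X\in\HH$.

The entire function $-F'/\vpi_\mu=1+(z+\mu)q_\infty-q_\infty'$ is not identically zero and has order at most $1/2$. Hence $F$ has order $2$. If $F'$ had finitely many zeros, then $F'/\vpi_\mu$ would be a polynomial. By \eqref{eq:GC}, so would $q_\infty$, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem{pin} I.~Pinelis, Exact bounds on the inverse Mills ratio and its derivatives, Complex Anal. Oper. Theory 13 (2019); arXiv:1512.00120 (numbering as in the 2015 version).

\bibitem{BE} W.~Bergweiler, A.~Eremenko, Entire functions with separated zeros and $1$-points, arXiv:2002.00376 (2020).

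\bibitem{BEH} W.~Bergweiler, A.~Eremenko, A.~Hinkkanen, Entire functions with two radially distributed values, arXiv:1509.03283 (2015).

\bibitem{baricz} \'A.~Baricz, Mills' ratio: reciprocal convexity and functional inequalities, arXiv:1010.3267 (2010).

\bibitem{GU} A.~Gasull, F.~Utzet, Approximating Mills ratio, arXiv:1307.3433 (2013).

\bibitem{levin} B.~Ya.~Levin, Lectures on entire functions, American Mathematical Society, Providence, RI, 1996.

\bibitem{RR} M.~Rosenblum, J.~Rovnyak, Topics in Hardy classes and univalent functions, Birkh\"auser, Basel, 1994.

\bibitem{titch} E.~C.~Titchmarsh, The theory of functions, 2nd Edition, Oxford University Press, 1939.

\bibitem{dB} L.~de~Branges, Hilbert spaces of entire functions, Prentice-Hall, Englewood Cliffs, NJ, 1968.

\end{thebibliography}

\end{document}
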